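# On the Limit of the Ellipsoid Method and the Computation of Maximum Volume Inscribed Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a convex body $\mathcal K\subset\mathbb R^n$, $n\ge2$, we ask what the ellipsoid method with ordinary one-sided deepest cuts computes if it is continued, in exact arithmetic, for as long as a cut can reduce the volume. We prove that its iterates converge to the maximum volume inscribed ellipsoid of $\mathcal K$, scaled by $n$, provided that the initial ellipsoid is large enough. It suffices to scale any enclosing ellipsoid by $n+1$. The reason is that each cut is a rank-one update of a dual solution of the inscribed ellipsoid problem. This also shows that, from any enclosing ellipsoid $\mathcal E_0$, the method finds a $(1+\epsilon)n$-rounding in $O(n^2(\log\rho+1/\epsilon))$ iterations, where $\rho^n=\operatorname{vol}\mathcal E_0/\operatorname{vol}\mathcal K$ and $\epsilon\in(0,1]$. The classical bound is $O(n^2\epsilon^{-2}\log\rho)$. From a large initial ellipsoid, $\Omega(n^2/\epsilon)$ iterations are needed along a sequence $\epsilon\to0$, for every body and every choice of cuts. Finally, for polytopes we propose a modification that can withdraw earlier cuts. It keeps the worst-case bound, converges linearly at a rate depending on the data, and eventually drops every constraint that does not touch the optimal ellipsoid.

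**Keywords:** ellipsoid method, John ellipsoid, rounding of convex bodies, second-order cone, away steps.

## 1 Introduction

Let $\mathcal K\subset\mathbb R^n$, $n\ge2$, be a convex body, and let $\mathcal J$ be its maximum volume inscribed ellipsoid (MVIE), or John ellipsoid. This paper relates $\mathcal J$ to the enclosing ellipsoids that the ellipsoid method generates for $\mathcal K$.

John [11] proved that $\mathcal J\subseteq\mathcal K\subseteq n\mathcal J$, where ellipsoids are always scaled about their centers. Accordingly, an ellipsoid $\mathcal E$ is called a $(1+\epsilon)n$-rounding of $\mathcal K$ if
$$\frac1{(1+\epsilon)n}\,\mathcal E\subseteq\mathcal K\subseteq\mathcal E. \tag{1}$$
Roundings are used in convex optimization, integer programming, and volume computation [9].

The classical way to obtain (1) is the ellipsoid method with shallow cuts [9, 19]. As long as (1) fails, some halfspace containing $\mathcal K$ cuts off enough of the current ellipsoid to reduce its volume. If the method starts from $\mathcal E_0\supseteq\mathcal K$, the usual volume argument bounds the number of iterations by
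$$2n^2(1+1/\epsilon)^2\log\rho,\qquad \rho:=(\operatorname{vol}\mathcal E_0/\operatorname{vol}\mathcal K)^{1/n}. \tag{2}$$
Goffin [8] studied the deepest cut version and showed that its iterates approach a set of limiting ellipsoids.

Todd and Yıldırım [21] observed that, for centrally symmetric polytopes, the ellipsoid method with deepest *two-sided symmetric* cuts is the polar of Khachiyan's algorithm [12]. Suitably initialized, that method therefore solves the MVIE problem, and Khachiyan's analysis gives it a complexity linear in $1/\epsilon$. We ask whether the ordinary *one-sided* method also solves an optimization problem. This may seem unlikely, since the method discards information at every step and has many possible stopping points. For instance, if $\mathcal K$ is the unit ball, then every concentric ball with radius between $1$ and $n$ is one.

Nevertheless the answer is yes, under the following condition on $\mathcal E_0\supseteq\mathcal K$:
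$$\text{there is a simplex }\mathcal S\text{ with }\mathcal J\subseteq\mathcal S\subseteq\mathcal E_0. \tag{3}$$
We say that (3) holds *strictly* if $\mathcal S$ can be chosen to contain $\mathcal J$ in its interior. No knowledge of $\mathcal J$ is needed to arrange this. For any ellipsoid $\mathcal E\supseteq\mathcal K$, (3) holds for $\mathcal E_0=n\mathcal E$ and holds strictly for $\mathcal E_0=(n+1)\mathcal E$.

We make three contributions. First, under (3), the deepest cut method converges to $n\mathcal J$. Whatever cuts are used, a $(1+\epsilon)n$-rounding found from such a start yields an inscribed ellipsoid whose volume is within a factor $(1+\epsilon)^n$ of the maximum. Second, from any $\mathcal E_0\supseteq\mathcal K$, deepest cuts achieve (1) within
$$2n^2(\log\rho+3+3/\epsilon)+1 \tag{4}$$
iterations. When (3) holds strictly, the order $n^2/\epsilon$ cannot be improved for any body or any rule for choosing cuts. Third, for polytopes we extend the dropping idea of Wolfe [22] and of Todd and Yıldırım [21] to one-sided cuts. The resulting algorithm has closed-form steps, retains the bound (4), and converges linearly with no nondegeneracy assumption.

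The MVIE problem for nonsymmetric polytopes is usually solved by interior-point methods [13, 2, 23], and we do not improve their high-accuracy complexity bounds. Sun [18] recently proved linear convergence, at a data-dependent rate, for the polarity process of [13]. That process solves an enclosing ellipsoid problem at each step, whereas our modification makes one rank-one update. In the symmetric case, linear convergence with dropping is due to Ahipaşaoğlu, Sun, and Todd [1]. Burrell and Todd [5] extracted linear programming multipliers from the ellipsoid method by writing the ellipsoid as a weighted sum of quadratic inequalities, and Todd [20] treats the method as coordinate descent on those weights, allowing them to decrease. Our representation is linear in the constraints, with multipliers in a second-order cone.

Section 2 introduces this representation, and Section 3 shows that the ellipsoid method preserves it. Section 4 derives the limit and the rate of convergence. The modified algorithm is the subject of Section 5, and Section 6 contains a counterpart for enclosing ellipsoids.

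### 1.1 Notation

A vector in $\mathbb R^{n+1}$ is written $z=(z_0,\bar z)$. We put $e^0:=(1,0)$, and $\hat x:=(1,x)$ for $x\in\mathbb R^n$. The second-order cone is $\mathcal L:=\{z:\|\bar z\|\le z_0\}$, and $\Theta(z):=z_0^2-\|\bar z\|^2$. Volumes are scaled so that the unit ball has volume one. We work with real numbers and count a square root or a logarithm as one operation.

## 2 Preliminaries and Formulations

An ellipsoid $\mathcal E=\{x:\|M(x-c)\|\le1\}$, with $M$ nonsingular, can be written as
$$\mathcal E=\{x:A\hat x\in\mathcal L\},\qquad A:=\begin{bmatrix}1&0\\-Mc&M\end{bmatrix}.$$
We call $A$ a *frame* of $\mathcal E$. Frames are precisely the nonsingular matrices with first row $(e^0)^T$, and $\operatorname{vol}\mathcal E=1/|\det A|$. Two frames of one ellipsoid differ by a left factor $\operatorname{diag}(1,U)$ with $U$ orthogonal.

A vector $s\in\mathbb R^{n+1}$ is *valid* for a set $\mathcal C$ if $s^T\hat x\ge0$ for all $x\in\mathcal C$. We write $\mathcal C\preceq\mathcal E$ if there is a finite decomposition
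$$A=\sum_i z^i(s^i)^T,\qquad z^i\in\mathcal L,\quad s^i\text{ valid for }\mathcal C, \tag{5}$$
which we call a *certificate*. This relation is independent of the frame and invariant under affine changes of variables. It implies $\mathcal C\subseteq\mathcal E$, and it is inherited by subsets of $\mathcal C$.

**Lemma 2.1** *If $\mathcal S\subseteq\mathcal E$ is a full-dimensional simplex, then $\mathcal S\preceq\mathcal E$. Some such simplex contains $(1/n)\mathcal E$.*

*Proof.* Let $x^1,\dots,x^{n+1}$ be the vertices of $\mathcal S$, and let $(s^i)^T\hat x$ be the barycentric coordinates of $x$. Then $\sum_i\hat x^i(s^i)^T=I$, so (5) holds with $z^i=A\hat x^i$. For the second claim, a regular simplex inscribed in the unit ball has inradius $1/n$. $\square$

For ellipsoids $\mathcal F$ and $\mathcal E$, define
$$\delta(\mathcal F,\mathcal E):=\frac1n\log\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}(n\mathcal F)}.$$
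Suppose that $\mathcal F\preceq\mathcal E$. Choose coordinates in which $\mathcal F$ is the unit ball, and the frame in which $M$ is symmetric positive definite. We call this *standard position*. The vectors valid for $\mathcal F$ are now those of $\mathcal L$. After rescaling, we may write $s^i=(1,u^i)$ and $z^i=\lambda_i(1,v^i)$, with $\lambda_i\ge0$ and $\|u^i\|,\|v^i\|\le1$. Comparing blocks in (5) gives
$$\sum_i\lambda_i=1,\quad\sum_i\lambda_iu^i=0,\quad\sum_i\lambda_iv^i=-Mc,\quad\sum_i\lambda_iv^i(u^i)^T=M.$$
Hence
$$\sigma:=1-\operatorname{tr}M=\sum_i\lambda_i\bigl(1-(u^i)^Tv^i\bigr), \tag{6}$$
and every term of this sum is nonnegative. Since $\|u^i-v^i\|^2\le2(1-(u^i)^Tv^i)$, the Cauchy–Schwarz inequality yields
$$\|Mc\|\le\sum_i\lambda_i\|u^i-v^i\|\le\sqrt{2\sigma}. \tag{7}$$
If $\mu_1,\dots,\mu_n$ are the eigenvalues of $nM$, then
$$\delta(\mathcal F,\mathcal E)=-\frac1n\sum_j\log\mu_j=\sigma+\frac1n\sum_j(\mu_j-1-\log\mu_j). \tag{8}$$
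The function $\mu-1-\log\mu$ is nonnegative and has compact sublevel sets in $(0,\infty)$. On each of them it dominates a positive multiple of $(\mu-1)^2$. With $A^*:=\operatorname{diag}(1,I/n)$, which is the frame of $n\mathcal F$, we have proved the following.

**Lemma 2.2** *If $\mathcal F\preceq\mathcal E$, then $\delta:=\delta(\mathcal F,\mathcal E)\ge\sigma\ge0$. If also $\delta\le\bar\delta$, then in standard position $A$ and $A^{-1}$ are bounded and $\|A-A^*\|=O(\sqrt\delta)$, with constants depending only on $n$ and $\bar\delta$.*

The inequality $\sigma\ge0$ is not new. Matrices of the form (5) are known as entanglement breaking maps between cones (see [14]). Their connection with simplices nested between spheres is used by Milne [16], and Drozdov [7] gives a related trace argument.

We also need John's conditions [11, 3]. If $\mathcal J$ is the unit ball, there are finitely many $s^i=(1,u^i)$ valid for $\mathcal K$, with $\|u^i\|=1$, and weights $\lambda_i^*\ge0$ such that
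$$\sum_i\lambda_i^*s^i(s^i)^T=A^*. \tag{9}$$
For a polytope, these $s^i$ are defining inequalities whose hyperplanes touch $\mathcal J$. Equation (9) says that $\mathcal K\preceq n\mathcal J$. By Lemma 2.2, $n\mathcal J$ is therefore the unique solution of
$$(\mathbf D)\qquad\min\{\operatorname{vol}\mathcal E:\mathcal K\preceq\mathcal E\},$$
which serves as our dual of the MVIE problem.

## 3 A Dual Interpretation of the Ellipsoid Method

In this section we show that the ellipsoid method never leaves the feasible region of $(\mathbf D)$ once it is there.

Let $\mathcal E\supseteq\mathcal K$ have frame $A$. A *cut* is a vector $s$ valid for $\mathcal K$ with $\bar s\ne0$. After positive scaling,
$$s=A^T(\gamma,a),\qquad\|a\|=1. \tag{10}$$
In the variables $y=M(x-c)$, the ellipsoid is the unit ball and the cut is $a^Ty\ge-\gamma$. We call $\gamma$ the *offset*. It exceeds $-1$ because $\mathcal K$ has interior points.

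Let $\mathcal E_+$ be the smallest ellipsoid containing the part of $\mathcal E$ that satisfies the cut. It is known [4, 19] that $\mathcal E_+=\mathcal E$ if $\gamma\ge1/n$. Otherwise, in the variables $y$, its center, its semi-axis along $a$, and its remaining semi-axes are
$$\frac{1-n\gamma}{n+1}\,a,\qquad\frac{n(1+\gamma)}{n+1},\qquad\sqrt{\frac{1-\gamma^2}{1-n^{-2}}}. \tag{11}$$
Differentiating the logarithm of the volume with respect to $\gamma$, we find
$$\log\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathcal E_+}=\int_\gamma^{1/n}\frac{1-nt}{1-t^2}\,dt\ \ge\ \frac{(1-n\gamma)^2}{2n}. \tag{12}$$

A *run* is a sequence $\mathcal E_0,\mathcal E_1,\dots$ obtained from $\mathcal E_0\supseteq\mathcal K$ by such steps, using arbitrary cuts with offsets $\gamma_k<1/n$. A *deepest* cut is one of least offset among the inequalities describing $\mathcal K$. These may be all supporting halfspaces or, for a polytope, a given finite list. If $\gamma$ is the least offset and $t>0$, then $t\mathcal E\subseteq\mathcal K$ if and only if $t\le\gamma$.

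**Algorithm 3.1** The deepest cut ellipsoid method.

> **Require:** $\mathcal K$, an ellipsoid $\mathcal E_0\supseteq\mathcal K$, $\epsilon\ge0$.
> 1. $k\leftarrow0$.
> 2. Find a deepest cut for $\mathcal E_k$, with offset $\gamma_k$.
> 3. If $\gamma_k\ge1/((1+\epsilon)n)$, output $\mathcal E_k$ and stop.
> 4. Compute $\mathcal E_{k+1}$ from (11), set $k\leftarrow k+1$, and go to 2.

We now examine a general rank-one change $A+ws^T$ of the frame, with $s$ as in (10) and $w\in\mathbb R^{n+1}$. Put
$$p:=1+a^T\bar w+w_0,\qquad q:=1+a^T\bar w-w_0,$$
$$r:=1+a^T\bar w+\gamma w_0=\tfrac12[(1+\gamma)p+(1-\gamma)q].$$
When these three numbers are positive, let $T$ be the symmetric matrix with eigenvalue $q/r$ on $(1,a)$, eigenvalue $p/r$ on $(1,-a)$, and eigenvalue $\theta:=\sqrt{pq}/r$ on the orthogonal complement of these two vectors.

**Lemma 3.1** *If $p,q,r>0$, then $T\mathcal L=\mathcal L$ and $\Theta(Tz)=\theta^2\Theta(z)$ for all $z$. Moreover, $A_+:=T(A+ws^T)$ is a frame, and*
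$$\Gamma:=\log\frac{\det A_+}{\det A}=\frac{n+1}2\log(pq)-n\log r. \tag{13}$$

*Proof.* Write $z=\frac12\xi_+(1,a)+\frac12\xi_-(1,-a)+(0,v)$, where $\xi_\pm=z_0\pm a^T\bar z$ and $v\perp a$. Then $\Theta(z)=\xi_+\xi_--\|v\|^2$, and $z\in\mathcal L$ exactly when $\xi_\pm\ge0$ and $\Theta(z)\ge0$. This gives the claims about $T$.

For $z=(A+ws^T)\hat x=(1,y)+(\gamma+a^Ty)w$ we have
$$\xi_+=1-\gamma+p(\gamma+a^Ty),\qquad\xi_-=1+\gamma-q(\gamma+a^Ty). \tag{14}$$
Thus $(Tz)_0=(q\xi_++p\xi_-)/(2r)=1$ for every $x$, so the first row of $A_+$ is $(e^0)^T$. Finally, $\det T=\theta^{n+1}$ and $\det(A+ws^T)=r\det A$. $\square$

Let us define
$$\Pi(\gamma):=\frac{(n+1)(1-\gamma)}{(n-1)(1+\gamma)}.$$
This function is decreasing on $(-1,\infty)$, and $\Pi(1/n)=1$. So, for $\gamma<1/n$,
$$w:=\tfrac12(\Pi(\gamma)-1)(1,a)\in\mathcal L. \tag{15}$$
This choice gives $p=\Pi(\gamma)$, $q=1$, and $r=n(1-\gamma)/(n-1)$, whence
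$$\frac pr=\frac{n+1}{n(1+\gamma)},\qquad\theta=\sqrt{\frac{1-n^{-2}}{1-\gamma^2}}. \tag{16}$$
Write $A_+\hat x=(1,y_+)$. By (14), $a^Ty_+=1-(p/r)(1-a^Ty)$. The component of $y_+$ orthogonal to $a$ is $\theta$ times that of $y$. By (16), the set $\|y_+\|\le1$ is exactly the ellipsoid (11). Hence $A_+$ is a frame of $\mathcal E_+$, and a certificate (5) turns into
$$A_+=\sum_i(Tz^i)(s^i)^T+(Tw)s^T. \tag{17}$$
All the vectors $Tz^i$ and $Tw$ lie in $\mathcal L$. This proves the result on which the paper rests.

**Theorem 3.1** *If $\mathcal C\preceq\mathcal E$ and $\mathcal E_+$ is obtained from $\mathcal E$ by a cut valid for $\mathcal C$, then $\mathcal C\preceq\mathcal E_+$.*

From now on, let $\delta_k:=\delta(\mathcal J,\mathcal E_k)$. Lemmas 2.1 and 2.2 give the following.

**Corollary 3.1** *Under (3), every run satisfies $\mathcal J\preceq\mathcal E_k$ and $\delta_k\ge0$ for all $k$. In particular, if $\mathcal E_k$ is a $(1+\epsilon)n$-rounding, then $\mathcal E_k/((1+\epsilon)n)$ is inscribed in $\mathcal K$ and has volume at least $(1+\epsilon)^{-n}\operatorname{vol}\mathcal J$.*

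## 4 Analysis of the Ellipsoid Method

### 4.1 The Limit and an Upper Bound

We begin with a version of Khachiyan's counting argument [12].

**Lemma 4.1** *Let $N>0$, and let nonnegative sequences $\Delta_k$ and $\epsilon_k$ satisfy*
$$\Delta_k-\Delta_{k+1}\ge\epsilon_k^2/N,\qquad\epsilon_k\ge1-\exp(-\Delta_k). \tag{18}$$
*Then $\limsup k\Delta_k\le N$. For each $\eta\in(0,1)$, there is $k\le N(\Delta_0+3/\eta)+1$ with $\epsilon_k\le\eta$.*

*Proof.* The function $\Psi(t):=\log(e^t-1)-1/(e^t-1)$ satisfies $\Psi(t)\le t$ and has the decreasing derivative $(1-e^{-t})^{-2}$. So, while $\Delta_{k+1}>0$,
$$\Psi(\Delta_k)-\Psi(\Delta_{k+1})\ge\Psi'(\Delta_k)(\Delta_k-\Delta_{k+1})\ge1/N.$$
For each $k$, therefore, either $\Delta_k=0$ or $\Psi(\Delta_k)\le\Delta_0-k/N$. The first claim follows because $\Psi(t)\sim-1/t$ as $t\downarrow0$.

Since $\Psi(\log(1+\eta))=\log\eta-1/\eta\ge-2/\eta$, we have $\Delta_k\le\eta$ for $k=\lceil N(\Delta_0+2/\eta)\rceil$. From then on, by (18), at most $N/\eta$ indices have $\epsilon_k>\eta$. $\square$

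Consider Algorithm 3.1 with $\epsilon=0$, repeating the last ellipsoid forever if it stops. Put $\epsilon_k:=\max\{0,1-n\gamma_k\}$. The stopping test for a tolerance $\epsilon>0$ is then $\epsilon_k\le\eta:=\epsilon/(1+\epsilon)$.

We first allow any $\mathcal E_0\supseteq\mathcal K$. Let
$$\Delta_k:=\frac1n\log\frac{\operatorname{vol}\mathcal E_k}{\lim_j\operatorname{vol}\mathcal E_j},$$
so that $\Delta_0\le\log\rho$. By (12), the first inequality in (18) holds with $N=2n^2$. The second is trivial if $\epsilon_k\ge1$ or if the algorithm has stopped.

Otherwise $0<\gamma_k<1/n$, and $\mathcal F:=\gamma_k\mathcal E_k$ lies both in $\mathcal K$ and in $(1/n)\mathcal E_k$. Hence $\mathcal F\preceq\mathcal E_k$ by Lemma 2.1, and all later cuts are valid for $\mathcal F$. Theorem 3.1 and Lemma 2.2 give
$$\operatorname{vol}\mathcal E_j\ge\operatorname{vol}(n\mathcal F)=(1-\epsilon_k)^n\operatorname{vol}\mathcal E_k\qquad\text{for all }j\ge k.$$
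This is the second inequality in (18), so Lemma 4.1 applies.

**Theorem 4.1** *For every $\mathcal E_0\supseteq\mathcal K$ and $\epsilon>0$, Algorithm 3.1 returns a $(1+\epsilon)n$-rounding of $\mathcal K$ after at most $2n^2(\log\rho+3+3/\epsilon)+1$ iterations.*

Now assume (3), so that $\delta_k\ge0$. By the maximality of $\mathcal J$, for $t>0$,
$$t\mathcal E_k\subseteq\mathcal K\quad\text{implies}\quad\exp(-\delta_k)\ge nt. \tag{19}$$
Thus (18) also holds with $\Delta_k=\delta_k$. Lemma 4.1 shows that $\delta_k\to0$, and Lemma 2.2 turns this into convergence of the ellipsoids.

**Theorem 4.2** *Under (3), the iterates of Algorithm 3.1 with $\epsilon=0$ converge to $n\mathcal J$ in the Hausdorff metric, and $\limsup k\delta_k\le2n^2$.*

The factor $n$ in the initialization $\mathcal E_0=n\mathcal E$ cannot be reduced. If $\mathcal K=\mathcal E$ is the unit ball and $\mathcal E_0=t\mathcal E$ with $1\le t<n$, the algorithm stops at $\mathcal E_0\ne n\mathcal J$.

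### 4.2 A Lower Bound for Every Body

The method is slow because it can shed the initial terms of its certificate only through rescaling. Canon and Cullum [6] found the analogous obstruction for the Frank–Wolfe algorithm.

**Theorem 4.3** *Suppose that (3) holds strictly. Then every run has $\delta_k>0$ for all $k$, and every infinite run satisfies*
$$\limsup_{k\to\infty}k\delta_k\ge\frac{n^2-1}2.$$

*Proof.* Take the certificate for $\mathcal S\preceq\mathcal E_0$ from Lemma 2.1. The barycentric coordinates are at least some $\alpha>0$ on $\mathcal J$. Hence
$$A_0=\sum_iz^i(s^i-\alpha e^0)^T+z(e^0)^T,\qquad z:=\alpha\sum_iz^i,$$
is a certificate for $\mathcal J\preceq\mathcal E_0$. Here $\Theta(z)>0$, since the centroid of $\mathcal S$ is interior to $\mathcal E_0$.

After $k$ updates (17), the last term has become $z'(e^0)^T$, where $z'\in\mathcal L$ and $\Theta(z')=\Theta(z)\prod_{j<k}\theta_j^2$. Passing to standard position changes neither $e^0$ nor $z'_0$. This term therefore contributes $z_0'\ge\sqrt{\Theta(z')}$ to (6). With $\epsilon_j:=1-n\gamma_j$, (16) gives
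$$-\log\theta_j=\int_{\gamma_j}^{1/n}\frac t{1-t^2}\,dt\le\frac{\epsilon_j}{n^2-1},$$
because the integrand is increasing. By Lemma 2.2,
$$\delta_k\ge\sqrt{\Theta(z)}\,\exp\Bigl(-\frac1{n^2-1}\sum_{j<k}\epsilon_j\Bigr)>0. \tag{20}$$

Suppose now that the run is infinite and $\delta_k\le\nu/k$ for all large $k$. Then (20) implies
$$\sum_{j=1}^k\epsilon_j\ge(n^2-1)\log k-O(1). \tag{21}$$
On the other hand, (12) shows that $\epsilon_j\to0$, and then that $\delta_j-\delta_{j+1}\sim\epsilon_j^2/(2(n^2-1))$. Since
$$\sum_{j=1}^kj(\delta_j-\delta_{j+1})\le\sum_{j=1}^k\delta_j\le\nu\log k+O(1),$$
the Cauchy–Schwarz inequality gives
$$\sum_{j=1}^k\epsilon_j\le\Bigl(\sum_{j=1}^k\frac1j\Bigr)^{1/2}\Bigl(\sum_{j=1}^kj\epsilon_j^2\Bigr)^{1/2}\le\Bigl(\sqrt{2(n^2-1)\nu}+o(1)\Bigr)\log k.$$
Comparison with (21) yields $\nu\ge(n^2-1)/2$. $\square$

For an infinite run, let $\tau(\epsilon)\le\infty$ be the first index at which (1) holds. By (19), a $(1+\epsilon)n$-rounding $\mathcal E_j$ has $\delta_j\le\log(1+\epsilon)<\epsilon$. Since $\delta_j$ decreases, $\tau(\delta_k)>k$. If $\delta_k$ does not tend to zero, then $\tau(\epsilon)=\infty$ for small $\epsilon$. Also, by (19) and (20), Algorithm 3.1 with $\epsilon=0$ never stops when (3) holds strictly.

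**Corollary 4.1** *If (3) holds strictly, then every infinite run has $\limsup_{\epsilon\downarrow0}\epsilon\,\tau(\epsilon)\ge(n^2-1)/2$. For deepest cuts, this upper limit is at most $6n^2$.*

## 5 A Modification of the Ellipsoid Method

Let $\mathcal K=\{x:(s^i)^T\hat x\ge0,\ i=1,\dots,m\}$ be a full-dimensional polytope, with all $\bar s^i\ne0$. We assume that the first $n+1$ inequalities are the barycentric coordinates of a simplex with vertices $x^1,\dots,x^{n+1}\in\mathcal E_0$. Given any ellipsoid $\mathcal E\supseteq\mathcal K$, we can arrange this by taking $\mathcal E_0=n\mathcal E$ and adding $n+1$ redundant inequalities from Lemma 2.1.

### 5.1 Withdrawing Cuts

We store a certificate $A=\sum_{i=1}^mz^i(s^i)^T$ and reoptimize one multiplier at a time. For each $i$, write
$$A^{-T}s^i=\omega_i(\gamma_i,a^i),\qquad\zeta_i^\pm:=\omega_i\bigl(z^i_0\pm(a^i)^T\bar z^i\bigr)\ge0, \tag{22}$$
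where $\omega_i>0$ and $\|a^i\|=1$. Replacing $z^i$ by $z^i+w/\omega_i$ is the rank-one change of Lemma 3.1 with $s=s^i/\omega_i$.

Call $w$ *admissible* for $i$ if $\omega_iz^i+w\in\mathcal L$ and $p,q,r>0$. In that case, multiplying all the multipliers by $T$ gives a certificate for $A_+$. By Lemma 2.2, the gain (13) of an admissible $w$ is at most $n\,\delta(\mathcal J,\mathcal E)$.

**Lemma 5.1** *The largest gain $\Gamma_i$ over the vectors admissible for $i$ is attained by*
$$q=1+\zeta_i^-,\qquad p=\max\{q\,\Pi(\gamma_i),\,1-\zeta_i^+\},\qquad\omega_iz^i+w=\tfrac12(p-1+\zeta_i^+)(1,a^i). \tag{23}$$

*Proof.* We omit the index $i$. Substitution shows that the vector $w$ in (23) has the stated values of $p$ and $q$, and clearly $\omega z+w\in\mathcal L$. If $\gamma<1$, then $p,q,r>0$, so $w$ is admissible.

If $\gamma\ge1$, consider $w(t)=-t\omega z$ for $0\le t\le1$. Here $q(t)\ge1$ and $r(t)\le(1+\gamma)p(t)/2$. As long as $r(t)>0$, the vector $w(t)$ is therefore admissible, with gain at least
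$$\frac{n+1}2\log\frac2{1+\gamma}-\frac{n-1}2\log r(t).$$
Gains are bounded above and $r(0)=1$, so $r(t)$ cannot reach zero. Thus $w(1)$ is admissible and $1-\zeta^+>0\ge q\Pi(\gamma)$. Hence $w(1)$ is the vector in (23).

Every admissible $w$ has $p\ge1-\zeta^+$ and $q\le1+\zeta^-$. We maximize (13) over all pairs satisfying these inequalities and $p,q,r>0$. Multiplying $(p,q)$ by $t>1$ adds $\log t$ to the gain, so we may take $q=1+\zeta^-$. The allowed values of $p$ then form an interval, on which
$$\frac{\partial\Gamma}{\partial p}=\frac{(n-1)(1+\gamma)}{4pr}\bigl(q\,\Pi(\gamma)-p\bigr).$$
This gives the value of $p$ in (23). $\square$

When $z^i=0$ and $\gamma_i<1/n$, (23) is the classical step. When $p=1-\zeta_i^+$, the new multiplier is zero and all earlier uses of constraint $i$ are withdrawn. Following [21], we call this a *drop-iteration*.

**Algorithm 5.1** The ellipsoid method with dropping.

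> **Require:** $s^1,\dots,s^m$ as above, a frame $A$ of $\mathcal E_0$, $\epsilon\ge0$.
> 1. $z^i\leftarrow A\hat x^i$ for $i\le n+1$, and $z^i\leftarrow0$ otherwise.
> 2. Compute the quantities (22) for all $i$.
> 3. If $\min_i\gamma_i\ge1/((1+\epsilon)n)$, output $A$ and $\mathcal X:=\{i:z^i\ne0\}$ and stop.
> 4. Choose $j$ with the largest gain $\Gamma_j$, and form its $w$ and $T$ from (23).
> 5. $A\leftarrow T(A+w(s^j)^T/\omega_j)$ and $z^j\leftarrow z^j+w/\omega_j$.
> 6. $z^i\leftarrow Tz^i$ for all $i$, and go to 2.

**Remark:** An iteration multiplies $A$ on the left by $T(I+w(\gamma_j,a^j)^T)$. Each factor is a multiple of the identity plus a matrix of rank at most two. So each $z^i$ and each $A^{-T}s^i$ can be updated in $O(n)$ operations. After $O(mn^2)$ operations of initialization, an iteration costs $O(mn)$.

### 5.2 Analysis of the Modified Algorithm

Let $\mathcal E_k$ be the ellipsoid after $k$ iterations, and define $\delta_k$ and $\epsilon_k$ as in Section 4.1, using the least offset. The classical step (15) for a deepest cut is admissible, so Algorithm 5.1 gains at least (12). Together with (19), this gives (18) with $\Delta_k=\delta_k$ and $N=2n^2$. Also $\delta_0\le\log\rho$, since $\mathcal K\subseteq n\mathcal J$. Finally, the certificate uses only the constraints in $\mathcal X$, so Lemma 2.2 applies to every ellipsoid satisfying those constraints.

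**Theorem 5.1** *For $\epsilon>0$, Algorithm 5.1 returns a $(1+\epsilon)n$-rounding $\mathcal E$ of $\mathcal K$ within the bound (4). Every ellipsoid satisfying the constraints in $\mathcal X$, and in particular $\mathcal J$, has volume at most $(1+\epsilon)^n$ times that of the inscribed ellipsoid $\mathcal E/((1+\epsilon)n)$.*

Thus $\mathcal X$ plays the role of a core set. We next show that dropping removes the obstruction of Theorem 4.3. The argument is in the spirit of the error bound analysis of coordinate descent [15]. It uses Hoffman's theorem [10]: the distance from a point to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the point's largest violation of the system.

**Theorem 5.2** *Run Algorithm 5.1 with $\epsilon=0$.*

*(a) There is $\kappa\in(0,1)$, depending only on the constraints and $\mathcal E_0$, such that $\delta_{k+1}\le(1-\kappa)\delta_k$ at every iteration. For fixed data, a $(1+\epsilon')n$-rounding is reached in $O(\log(1/\epsilon'))$ iterations as $\epsilon'\downarrow0$.*

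*(b) From some iteration on, $z^i=0$ for every constraint whose hyperplane does not touch $\mathcal J$.*

*Proof.* The scalars in (22) and (23) are unaffected by affine changes of variables and by the choice of frame. So we may examine each iterate in standard position with $\mathcal F=\mathcal J$. Rescaling $s^i$ and $z^i$ reciprocally does not change the iterates, so we take $s^i=(1,u^i)$ and $z^i=\lambda_i(1,v^i)$. Let $\mathcal I:=\{i:\|u^i\|=1\}$ index the constraints touching $\mathcal J$, and write $\delta=\delta_k\le\delta_0$. The constants below depend only on the constraints and $\mathcal E_0$.

By Lemma 2.2, the $\omega_i$ are bounded above and away from zero, and
$$\gamma_i=\frac1{n\|u^i\|}+O(\sqrt\delta). \tag{24}$$
By (6) and (7),
$$\lambda_i=O(\delta)\ \text{ for }i\notin\mathcal I,\qquad\|z^i-\lambda_is^i\|=O(\sqrt\delta)\ \text{ for all }i. \tag{25}$$

(a) Consider the system
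$$\sum_i\lambda_i^*s^i(s^i)^T=A^*,\qquad\lambda^*\ge0,\qquad\lambda_i^*=0\ \text{ for }i\notin\mathcal I.$$
It is consistent by (9). By (25) and Lemma 2.2, the vector $\lambda$ violates it by $O(\sqrt\delta)$. Hoffman's theorem provides a solution $\lambda^*$ within $O(\sqrt\delta)$ of $\lambda$. The vectors $d^i:=\lambda_i^*s^i-z^i$ then satisfy
$$\|d^i\|=O(\sqrt\delta),\qquad\sum_id^i(s^i)^T=A^*-A.$$

For constraint $i$, try $w=t\omega_id^i$ with $0<t\le1$. By convexity, $\omega_iz^i+w\in\mathcal L$. The numbers $p,q,r$ differ from $1$ by at most $Ct\sqrt\delta$ for a constant $C$. If $Ct\sqrt{\delta_0}\le1/2$, then $w$ is admissible. Applying $x-x^2\le\log(1+x)\le x$, valid for $x\ge-1/2$, to (13) gives
$$\Gamma_i\ge(a^i)^T\bar w-n\gamma_iw_0-(n+1)C^2t^2\delta=t\ell_i-(n+1)C^2t^2\delta,$$
where $\ell_i:=(s^i)^TA^{-1}Rd^i$ and $R:=\operatorname{diag}(-n,I)$.

The first row of $A^*-A$ is zero, so $R(A^*-A)=A^*-A$. Using (8), we obtain
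$$\sum_i\ell_i=\operatorname{tr}\bigl(A^{-1}(A^*-A)\bigr)=\sum_{j=1}^n\Bigl(\frac1{\mu_j}-1\Bigr)\ge-\sum_{j=1}^n\log\mu_j=n\delta.$$
Some $i$ therefore has $\ell_i\ge n\delta/m$. Fix $t$, independently of $k$, so small that also $(n+1)C^2t\le n/(2m)$. Then $\max_i\Gamma_i\ge tn\delta/(2m)$, which is the claimed contraction with $\kappa=t/(2m)$. The iteration bound follows because $\epsilon_k=O(\sqrt{\delta_k})$ by (24).

(b) If the algorithm stops, then $\delta=0$ by (19), and (25) gives the claim. Suppose that it does not stop.

For $i\notin\mathcal I$, we have $\zeta_i^\pm=O(\delta_k)$, while $\Pi(\gamma_i)$ tends to a limit below $1$ by (24). So there is $k_0$ after which every choice of such an $i$ gives a drop-iteration, with $p/q=1+O(\delta_k)$. For $i\in\mathcal I$, (23) shows that $p/q$ lies between $1$ and $\Pi(\gamma_i)=1+O(\sqrt{\delta_k})$. In both cases the eigenvalues of $T$ are $1+O(\sqrt{\delta_k})$.

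By (a), $\sum_k\sqrt{\delta_k}<\infty$. A multiplier that is nonzero after iteration $k_0$ and is never chosen again thus stays bounded away from zero. For $i\notin\mathcal I$ this contradicts (25). Each such multiplier is therefore zero at some time after $k_0$. It then remains zero, since any later choice of $i$ is a drop-iteration. $\square$

## 6 Final Remarks

We have shown that the one-sided ellipsoid method, started from a large ellipsoid, is a dual method for the MVIE problem. This identifies its limit, gives the order of its convergence, and shows how cuts can be withdrawn.

Certificates also apply to Nesterov's rounding algorithm for nonsymmetric bodies [17], which enlarges an inner ellipsoid $\mathcal F\subseteq\mathcal K$. In coordinates where $\mathcal F$ is the unit ball, let $x=\beta a$, with $\|a\|=1$, be a point of $\mathcal K$ of largest norm. If $\beta>n$, put
$$\alpha:=\frac{2(\beta-n)}{(n+1)(\beta-1)},\qquad B:=\Bigl(I+\frac\alpha{2(1-\alpha)}\,\hat x\,(1,a)^T\Bigr)T,$$
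where $T$ now has eigenvalues $1-\alpha$, $1$, and $\sqrt{1-\alpha}$ on the three subspaces used in Lemma 3.1. Again $T\mathcal L=\mathcal L$. The matrix $B$ represents an affine map taking $\mathcal F$ to the next ellipsoid $\mathcal F_+\subseteq\operatorname{conv}(\mathcal F\cup\{x\})$. This ellipsoid has an axis from $-a$ to $(1-\alpha+\alpha\beta)a$ and remaining semi-axes $\sqrt{1-\alpha}$. Hence
$$\log\frac{\operatorname{vol}\mathcal F_+}{\operatorname{vol}\mathcal F}=\int_n^\beta\frac{t-n}{t^2-1}\,dt\ge\frac12\Bigl(1-\frac n\beta\Bigr)^2.$$

Let $\mathcal E^*$ be the minimum volume enclosing ellipsoid of $\mathcal K$, with frame $A$. In the coordinates where $\mathcal F_+$ is the unit ball, its frame is $AB$. If $A$ is a sum of matrices $zs^T$ with $z,s\in\mathcal L$, then so is $AB$, because $A\hat x\in\mathcal L$. Thus $\mathcal F\preceq\mathcal E^*$ implies $\mathcal F_+\preceq\mathcal E^*$.

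If $n\mathcal F_0\subseteq\mathcal K$, this relation holds initially by Lemma 2.1. Since $\mathcal K\subseteq\beta_k\mathcal F_k$, the inequalities (18) hold with $\Delta_k=\delta(\mathcal F_k,\mathcal E^*)$, $\epsilon_k=\max\{0,1-n/\beta_k\}$, and $N=2n$. From such a start, then, $n\mathcal F_k$ converges to $\mathcal E^*$, and a $(1+\epsilon)n$-rounding is found within $2n(\Delta_0+3+3/\epsilon)+1$ iterations.

Some questions remain. We do not know whether the upper limit in Theorem 4.3 can be replaced by a lower limit, with some positive constant, for deepest cuts. Our value of $\kappa$ involves a Hoffman constant and is not explicit. We have also not studied finite precision implementations.

## References

[1] S. D. Ahipaşaoğlu, P. Sun, and M. J. Todd. Linear convergence of a modified Frank–Wolfe algorithm for computing minimum-volume enclosing ellipsoids. *Optimization Methods and Software*, 23:5–19, 2008.

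[2] K. M. Anstreicher. Improved complexity for maximum volume inscribed ellipsoids. *SIAM Journal on Optimization*, 13:309–320, 2002.

[3] K. Ball. Ellipsoids of maximal volume in convex bodies. *Geometriae Dedicata*, 41:241–250, 1992.

[4] R. G. Bland, D. Goldfarb, and M. J. Todd. The ellipsoid method: a survey. *Operations Research*, 29:1039–1091, 1981.

[5] B. P. Burrell and M. J. Todd. The ellipsoid method generates dual variables. *Mathematics of Operations Research*, 10:688–700, 1985.

[6] M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm. *SIAM Journal on Control*, 6:509–516, 1968.

[7] S. Drozdov. Egan conjecture holds. arXiv:2310.10816, 2023.

[8] J.-L. Goffin. Variable metric relaxation methods, part II: The ellipsoid method. *Mathematical Programming*, 30:147–162, 1984.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

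[10] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[11] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, 1948.

[12] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21:307–320, 1996.

[13] L. G. Khachiyan and M. J. Todd. On the complexity of approximating the maximal inscribed ellipsoid for a polytope. *Mathematical Programming*, 61:137–159, 1993.

[14] F. La Piana and A. Müller-Hermes. Annihilating and breaking Lorentz cone entanglement. arXiv:2506.14480, 2025.

[15] Z.-Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *Journal of Optimization Theory and Applications*, 72:7–35, 1992.

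[16] A. Milne. The Euler and Grace–Danielsson inequalities for nested triangles and tetrahedra: a derivation and generalisation using quantum information theory. arXiv:1404.0525, 2014.

[17] Yu. Nesterov. Rounding of convex sets and efficient gradient methods for linear programming problems. *Optimization Methods and Software*, 23:109–128, 2008.

[18] K. Sun. The polarity process for the maximum-volume inscribed ellipsoid problem. arXiv:2609.10888, 2026.

[19] M. J. Todd. On minimum volume ellipsoids containing part of a given ellipsoid. *Mathematics of Operations Research*, 7:253–261, 1982.

[20] M. J. Todd. The ellipsoid method redux. Preprint, Optimization Online, 2023.

[21] M. J. Todd and E. A. Yıldırım. On Khachiyan's algorithm for the computation of minimum-volume enclosing ellipsoids. *Discrete Applied Mathematics*, 155:1731–1744, 2007.

[22] P. Wolfe. Convergence theory in nonlinear programming. In J. Abadie, editor, *Integer and Nonlinear Programming*, pages 1–36. North-Holland, 1970.

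[23] Y. Zhang and L. Gao. On numerical solution of the maximum volume ellipsoid problem. *SIAM Journal on Optimization*, 14:53–76, 2003.
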